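\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\reals}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\A}{\mathcal A}
\newcommand{\diag}{\operatorname{diag}}

\title{Minimax-Optimal Control of Partially Observed\\
Linear Dynamical Systems in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of controlling a known, partially observed linear system
with adversarial disturbances and convex costs, and we attain it in $O(\log^2T)$ amortized
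time per round. For stability margin $\gamma$, the spectral method of Brahmbhatt, Buzaglo,
Druchyna and Hazan has regret $\tilde O(\sqrt T/\gamma^{11})$ against controllers with real,
diagonalizable dynamics. Our algorithm, Double Whitening Control (DWC), has regret
$O(\sqrt T/\gamma^{5/2})$. It allows comparators of any order and eigenstructure, unstable
plants, and measurement noise. A lower bound matches our guarantee up to an absolute constant,
jointly in the horizon, the margin, the dimension and the recovery time of the plant.
\end{abstract}

\section{Introduction}

Online control asks how well a dynamical system can be operated when neither the
disturbances nor the costs follow a statistical model. The question is hardest for systems
that forget slowly, since a long memory makes both learning and computation more expensive.

We study the linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
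x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\xi_t,\qquad x_0=0,
\end{equation}
with hidden state $x_t\in\reals^d$, control $u_t\in\reals^n$ and observation
$y_t\in\reals^p$. The plant $(A,B,C)$ is known. In round $t$ the learner sees $y_t$, plays
$u_t$, and pays a convex cost $c_t(y_t,u_t)$. An adaptive adversary chooses the costs and the
disturbances $w_t,\xi_t$.

\paragraph{Regret against Dynamical Controllers.}
The benchmark is a class $\Pi$ of linear dynamical controllers (LDCs), which are linear
feedback laws with an internal state. If $(y_t^\pi,u_t^\pi)$ is the trajectory of $\pi$ under
the realized disturbances, then
\[
\Reg_T(\Pi)=\sum_{t=0}^{T-1}c_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=0}^{T-1}c_t(y_t^\pi,u_t^\pi).
\]
The class has \emph{stability margin} $\gamma$ if its closed loops forget a disturbance at
rate $(1-\gamma)^i$.

\paragraph{The Price of a Small Margin.}
Simchowitz, Singh and Hazan~\cite{ssh} obtained $\sqrt T$ regret for this problem, with regret
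and time per round both polynomial in $1/\gamma$. Brahmbhatt, Buzaglo, Druchyna and
Hazan~\cite{dsc} reduced the time to $\mathrm{polylog}(T/\gamma)$ with Double Spectral Control
(DSC). Their main theorem gives regret $\tilde O(\sqrt T/\gamma^{11})$ for stable plants and
diagonalizable comparators with real positive eigenvalues. They leave complex eigenvalues as
an open direction. We find the optimal power of $\gamma$ and show that it can be reached in
polylogarithmic time without these restrictions.

\subsection{Our Contributions}

\paragraph{Optimal regret for a larger class.}
Under the assumptions of~\cite{dsc}, DWC has regret $O(\sqrt T/\gamma^{5/2})$, with no
logarithmic factors. The general guarantee (Theorem~\ref{thm:main}) is
\[
\Reg_T(\Pi)\le 10\,\bar G D\sqrt{r\tau T}\qquad(T\ge r\tau).
\]
Here $D$ bounds the comparators' trajectories, $\bar G$ bounds the cost gradients along them,
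$r\le n+p$, and $\tau$ is a recovery time of the plant. One can always take
$\tau=\lceil2/\gamma\rceil$. For a fixed stabilizable and observable plant one can take
$\tau=O(1)$ as $\gamma\to0$, and the rate improves to $O(\sqrt T/\gamma^2)$.

\paragraph{Running time independent of the margin.}
DWC runs gradient descent on a filter of unbounded length, without truncation or projection.
We compute its controls exactly in $O(\log^2T)$ amortized operations per round.

\paragraph{A matching lower bound.}
No algorithm has worst-case regret smaller than a constant times $\bar GD\sqrt{r\tau T}$
(Theorem~\ref{thm:lower}). In particular the exponent $5/2$ is optimal, already for a stable,
controllable, fully observed plant of dimension two and comparators with real spectrum.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Regret & Time per round & Observation & Comparators\\
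\midrule
GRC~\cite{ssh} & $\tilde O(\mathrm{poly}(1/\gamma)\sqrt T)$ & $\tilde O(\mathrm{poly}(1/\gamma))$ & partial & LDCs\\
OSC~\cite{osc} & $\tilde O(\gamma^{-4}\sqrt T)$ & $O(\log^4(T/\gamma))$ & full & static, real spectrum\\
DSC~\cite{dsc} & $\tilde O(\gamma^{-11}\sqrt T)$ & $\mathrm{polylog}(T/\gamma)$ & partial & LDCs, real spectrum\\
\textbf{DWC} & $O(\gamma^{-5/2}\sqrt T)$ & $O(\log^2T)$ & partial & LDCs\\
\textbf{Lower bound} & $\Omega(\gamma^{-5/2}\sqrt T)$ & any & full & LDCs, real spectrum\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees for convex costs whose gradients grow at most linearly.
Dimensions and conditioning constants are suppressed, and times are amortized.}
\end{table}

\subsection{Related Work}

\paragraph{Online Control.}
Agarwal et al.~\cite{gpc} introduced regret minimization with adversarial disturbances and
convex costs. The extension to partial observation, including the use of Youla
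parameterizations, is due to~\cite{ssh}. Kumar, Dean and Kleinberg~\cite{kdk} removed
truncation and logarithmic factors under full observation. We borrow from them the use of
exponentially weighted norms, and of blockwise constant random signs in lower bounds.

\paragraph{Sharp Dependence on the Margin.}
Two recent papers are closest to our regret bounds. Xu~\cite{xu} proves
$O(\gamma^{-1}\sqrt{dT})$ regret against static state feedback, for full observation,
Lipschitz costs and a fixed cost of recovering from a state error. That paper leaves the sharp
dependence on dimension and recovery open, and its spectral implementation needs eigenvalue
assumptions. For Lipschitz costs and $\tau=O(1)$, Theorem~\ref{thm:main} gives the same rate
against LDCs, under partial observation and in polylogarithmic time. Theorem~\ref{thm:lower}
settles the dependence on dimension and recovery for our class and our notion of recovery.
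Like Xu, we charge each parameter update for the state error it leaves behind.
Asgari~\cite{asgari} proves a minimax rate of order $\gamma^{-3/2}\sqrt T$ for a scalar,
constrained storage model with Lipschitz costs, using time per round linear in $1/\gamma$.

\paragraph{Factorizations and Adaptive Filters.}
Our controller has a classical structure: the Youla parameterization around an LQG controller,
with normalized factors~\cite{zdg}. Adapting the Youla parameter online is also
classical~\cite{tmm}. In active noise control, Elliott~\cite{elliott} preconditioned the LMS
algorithm by whitening the reference signal and factoring the plant, and Makino et
al.~\cite{makino} used step sizes that decay along the filter. We show that these
factorizations, computed with discount $1-\gamma$, give optimal adversarial regret.

\paragraph{Fast Convolution.}
Online convolution with a fixed filter takes polylogarithmic amortized
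time~\cite{vdh,futurefill}, and DSC relies on this. Our filter changes in every round. Benesty
and Duhamel~\cite{bd} observed that LMS can be simulated exactly in blocks by correcting with
input correlations. We apply their idea recursively at all scales.

\paragraph{Unbounded Gradients.}
Learning on unbounded domains with linearly growing gradients was studied by
Telgarsky~\cite{telgarsky} and by Jacobsen and Cutkosky~\cite{jc}. We avoid projections with
an elementary self-bounding inequality for such losses.

\subsection{Paper Structure}
\begin{itemize}[label=--,nosep]
\item Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:prelim} states the assumptions.
\item Section~\ref{sec:main} states the results and derives the regret bound from three lemmas.
\item Appendices~\ref{app:rep} and~\ref{app:learn} prove these lemmas.
\item Appendix~\ref{app:time} gives the fast implementation, and Appendix~\ref{app:lower} proves the lower bound.
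\end{itemize}

\section{Our Method}\label{sec:method}

A controller that filters past observations meets the plant twice. The plant amplifies the
disturbances before they enter the filter, and it amplifies the filter's output before that
output enters the cost. Each amplification can be of order $1/\gamma$. We remove both by a
change of variables.

Put $\rho=\sqrt{1-\gamma}$. Let $X$ and $\Sigma$ be the positive semidefinite solutions of the
discounted Riccati equations
\begin{align}
\rho^2X&=C^\top C+A^\top XA-K^\top RK, & R&=I+B^\top XB, & K&=-R^{-1}B^\top XA,\label{eq:ricX}\\
\rho^2\Sigma&=I+A\Sigma A^\top-LSL^\top, & S&=I+C\Sigma C^\top, & L&=A\Sigma C^\top S^{-1}.\label{eq:ricS}
\end{align}
The second equation defines a Kalman filter, started at $\hat x_0=0$, and its whitened
\emph{innovations} $e_t$:
\begin{equation}\label{eq:obs}
e_t=S^{-1/2}(y_t-C\hat x_t),\qquad \hat x_{t+1}=A\hat x_t+Bu_t+LS^{1/2}e_t .
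\end{equation}
The innovations do not depend on the controls. The first equation defines a baseline
feedback, to which we add a \emph{correction} $\nu_t\in\reals^n$:
\begin{equation}\label{eq:ctrl}
u_t=K\hat x_t-R^{-1}B^\top XLS^{1/2}e_t+R^{-1/2}\nu_t .
\end{equation}
A correction $\nu$ changes the pair $(y,u)$ by $U_j\nu$ after $j$ rounds, where
\[
A_K=A+BK,\quad B_K=BR^{-1/2},\quad C_K=\begin{bmatrix}C\\K\end{bmatrix},\quad
U_0=\begin{bmatrix}0\\R^{-1/2}\end{bmatrix},\quad U_j=C_KA_K^{j-1}B_K\ \ (j\ge1).
\]
Neither the map from disturbances to innovations nor the map from corrections to trajectories
increases discounted energy. This holds however ill-conditioned the plant is.

\subsection{Algorithm Overview}

DWC takes $\nu_t$ to be a learned linear filter of the innovations. For
$g\in\reals^{p+n}$ define
\[
F_s(g)=\sum_{j=0}^{s}U_j^\top g\,e_{s-j}^\top\in\reals^{n\times p},\qquad F_s=0\ \text{ for }s<0 .
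\]
If $g$ is a cost gradient at time $t$, then $F_{t-i}(g)$ is the induced gradient for the
$i$-th coefficient of the filter. Algorithm~\ref{alg:dwc} specifies the controls.
Appendix~\ref{app:time} computes the same controls without updating every coefficient in
every round.

\begin{algorithm}[h]
\caption{Double Whitening Control}\label{alg:dwc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} plant $(A,B,C)$, margin $\gamma$, horizon $T$, step size $\eta$.
\STATE Solve \eqref{eq:ricX} and \eqref{eq:ricS}. Set $\hat x_0=0$ and $M_i^0=0\in\reals^{n\times p}$ for all $i\ge0$.
\FOR{$t=0,\dots,T-1$}
\STATE Observe $y_t$ and form $e_t$ by \eqref{eq:obs}.
\STATE Set $\nu_t=\sum_{i=0}^tM_i^te_{t-i}$, play $u_t$ from \eqref{eq:ctrl}, and form $\hat x_{t+1}$ by \eqref{eq:obs}.
\STATE Receive a subgradient $g_t\in\partial c_t(y_t,u_t)$.
\STATE Set $M_i^{t+1}=M_i^t-\eta(1-\gamma)^iF_{t-i}(g_t)$ for all $i\ge0$.
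\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Write $v_t=(y_t,u_t)$ and $\omega_t=(w_t,\xi_t)$. The symbol $\norm\cdot$ denotes the Euclidean
or operator norm, $\norm\cdot_F$ the Frobenius norm, and $\norm x_X=(x^*Xx)^{1/2}$. Sequences
vanish at negative indices, and $(M*e)_t=\sum_iM_ie_{t-i}$. For a sequence of matrices or
vectors, put
\[
\widehat M(z)=\sum_{i\ge0}M_iz^{-i},\qquad \norm M_\rho^2=\sum_{i\ge0}\rho^{-2i}\norm{M_i}_F^2,
\]
and let $\ang{\cdot,\cdot}_\rho$ be the associated inner product. By Parseval's identity,
$\norm M_\rho^2$ is the average of $\norm{\widehat M(z)}_F^2$ over the circle $|z|=\rho$.
Running time counts exact arithmetic operations.

\subsection{Setting}

\begin{assumption}\label{asm:data}
The disturbances satisfy $\norm{\omega_t}\le W$. Each $c_t:\reals^{p+n}\to\reals$ is convex,
and $\norm g\le G_0+G_1\norm v$ for all $v$ and all $g\in\partial c_t(v)$. Here $W>0$, and
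$G_0,G_1\ge0$ are not both zero.
\end{assumption}

\begin{definition}\label{def:class}
An LDC $\pi$ has a state $s_t$ of any finite dimension, with $s_0=0$, and acts by
\[
s_{t+1}=A_\pi s_t+B_\pi y_t,\qquad u_t=C_\pi s_t+D_\pi y_t .
\]
Its closed-loop matrix is
$\A_\pi=\begin{bmatrix}A+BD_\pi C&BC_\pi\\B_\pi C&A_\pi\end{bmatrix}$. Its response is the
sequence $\Phi^\pi$ such that $v^\pi=\Phi^\pi*\omega$ for every $\omega$. For $\gamma\in(0,1)$,
the class $\Pi(\beta,\gamma)$ consists of all LDCs for which $\A_\pi$ has spectral radius at
most $1-\gamma$ and $\norm{\Phi_i^\pi}\le\beta(1-\gamma)^i$ for all $i\ge0$.
\end{definition}

Our only assumption on the plant is that there is something to compete with.

\begin{assumption}\label{asm:nonempty}
The class $\Pi(\beta,\gamma)$ is nonempty.
\end{assumption}

Under this assumption the Riccati equations are solvable (Lemma~\ref{lem:factor}). We set
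\[
D=\frac{\beta W}{\gamma},\qquad \bar G=G_0+G_1D,\qquad r=p+\min\{n,d\}.
\]
Every $\pi\in\Pi(\beta,\gamma)$ satisfies $\norm{v_t^\pi}\le D$, and each $\Phi_i^\pi$ has rank
at most $r$.

\begin{definition}\label{def:tau}
An integer $\tau\ge1$ is a \emph{recovery time} if $\norm{A_K^\tau x}_X\le\frac12\norm x_X$ for
all $x$ in the reachable subspace $\operatorname{im}[B,AB,\dots,A^{d-1}B]$.
\end{definition}

\begin{lemma}\label{lem:tau}
Let Assumption~\ref{asm:nonempty} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The integer $\lceil2/\gamma\rceil$ is a recovery time, and so is every integer larger than a recovery time.
\item Let $\gamma_0\in[\gamma,1)$. Suppose that for some $K_0$ the matrix $A+BK_0$ has spectral
radius at most $1-\gamma_0$ and
$\bigl\|\left[\begin{smallmatrix}C\\K_0\end{smallmatrix}\right](A+BK_0)^i\bigr\|\le\kappa_0(1-\gamma_0)^i$
for all $i\ge0$. Suppose also that every solution of $x_{i+1}=Ax_i+Bu_i$ satisfies
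$\norm{x_0}^2\le\kappa_1^2\sum_{i<m}(\norm{Cx_i}^2+\norm{u_i}^2)$. Then
$m\lceil2\kappa_0^2\kappa_1^2/\gamma_0\rceil$ is a recovery time.
\end{enumerate}
\end{lemma}

The last hypothesis holds with $m=\kappa_1=1$ when $C=I$. For any observable plant it holds
with $m=d$ and some $\kappa_1$, because $x_0$ is then a linear function of the first $d$
inputs and outputs.

\section{Main Result and Analysis Overview}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{asm:data} and~\ref{asm:nonempty} hold, let $\tau$ be a recovery time, and
let $T\ge r\tau$. Run Algorithm~\ref{alg:dwc} with
\[
\eta=\frac{\gamma\,\theta}{18\,\tau W^2},\qquad\text{where}\quad
\theta=\frac D{\bar G}\sqrt{\frac{r\tau}T}.
\]
Then, for every realization of the costs and disturbances,
\[
\Reg_T(\Pi(\beta,\gamma))\le10\,\bar GD\sqrt{r\tau T}.
\]
\end{theorem}

For $T<r\tau$ no learning is needed: any fixed member of the class has regret at most
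$2\bar GDT\le2\bar GD\sqrt{r\tau T}$.

To compare with~\cite[Theorem 4.1]{dsc}, recall its setting. There $\xi_t=0$,
$\norm C\le\kappa_C$, $\gamma\le2/3$ and $\kappa,\kappa_C,W\ge1$. Both partial gradients of
$c_t$ have norm at most $Gb$ whenever $\norm y,\norm u\le b$. Let $\mathcal S$ be the class of
LDCs with
\[
D_\pi=0,\qquad \norm{B_\pi},\norm{C_\pi}\le\kappa,\qquad
\norm{\A_\pi^i}\le\kappa^2(1-\gamma)^i\quad(i\ge0).
\]
These are conditions 2 and 3 of \cite[Definition 3.4]{dsc}. Hence $\mathcal S$ contains the
comparator class of that paper, and under its assumptions $\mathcal S$ contains the zero
controller.

\begin{corollary}\label{cor:dsc}
In the setting of~\cite{dsc}, for $T\ge3r/\gamma$, Algorithm~\ref{alg:dwc} achieves
\[
\Reg_T(\mathcal S)\le450\,G\kappa^8\kappa_C^2W^2\,\frac{\sqrt{rT}}{\gamma^{5/2}} .
\]
\end{corollary}
\begin{proof}
For $\pi\in\mathcal S$ we have $\norm{\Phi_0^\pi}=1$ and
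$\Phi^\pi_i=\diag(C,C_\pi)\A_\pi^{i-1}\diag(I,B_\pi)$ for $i\ge1$. So
$\mathcal S\subseteq\Pi(\beta,\gamma)$ with $\beta=3\kappa^4\kappa_C$.
Assumption~\ref{asm:data} holds with $G_0=G_1=\sqrt2G$, which gives $\bar G\le2\sqrt2GD$. Apply
Theorem~\ref{thm:main} with $\tau=\lceil2/\gamma\rceil\le3/\gamma$.
\end{proof}

The next theorem, proved in Appendix~\ref{app:lower}, shows that Theorem~\ref{thm:main} is tight.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\le1/16$ and
$\beta\ge3$. Let $q\ge1$ and $1\le k\le1/(4\gamma)$ be integers, and let $T\ge600q/\gamma$.
There is a plant with $d=n=p=q+1$, $A=(1-4\gamma)I$, $C=(\beta/3)I$, $\norm B\le1$ and recovery
time $5k$ such that every randomized algorithm has
\[
\mathbb E\,\Reg_T(\Pi(\beta,\gamma))\ge c\,\bar GD\sqrt{qkT}
\]
on some fixed sequence of costs and disturbances that satisfies Assumption~\ref{asm:data} with
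$\xi_t=0$. This holds even if each cost function is revealed in full after its round. The same
bound holds for a controllable plant if the requirement on the recovery time is dropped.
\end{theorem}

Fix $\gamma\le1/16$, $\beta\ge3$, and integers $r_0\ge4$ and $5\le\tau\le\lceil2/\gamma\rceil$.
Take $q=\lfloor r_0/2\rfloor-1$ and
$k=\min\{\lfloor\tau/5\rfloor,\lfloor1/(4\gamma)\rfloor\}$. For $T\ge300r_0/\gamma$, the two
theorems show that the minimax regret over plants with $r\le r_0$ and recovery time $\tau$ is
\[
\Theta\bigl(\bar GD\sqrt{r_0\tau T}\bigr),
\]
with absolute constants. With no restriction on the recovery time, this equals
\[
\Theta\Bigl(\bigl(G_0\beta W\gamma^{-3/2}+G_1\beta^2W^2\gamma^{-5/2}\bigr)\sqrt{r_0T}\Bigr).
\]

The proof of Theorem~\ref{thm:main} uses three lemmas, all under
Assumptions~\ref{asm:data} and~\ref{asm:nonempty}. The first, proved in
Appendix~\ref{app:rep}, represents each comparator exactly by a filter of small norm.

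\begin{lemma}\label{lem:rep}
For every $\pi\in\Pi(\beta,\gamma)$ there is a filter $M^\pi$ with
$\norm{M^\pi}_\rho^2\le r\beta^2/\gamma$ such that, for any corrections $\nu$, the trajectory
$v$ generated by \eqref{eq:obs} and \eqref{eq:ctrl} satisfies
\[
v-v^\pi=U*(\nu-M^\pi*e).
\]
\end{lemma}

The other two are proved in Appendix~\ref{app:learn}. One bounds the linearized regret in terms
of the observed subgradients. The other supplies a negative term that cancels those
subgradients, so that we never need to bound the learner's own trajectory.

\begin{lemma}\label{lem:linear}
For every $\eta>0$ and $\pi\in\Pi(\beta,\gamma)$, Algorithm~\ref{alg:dwc} satisfies
\[
\sum_{t<T}\ang{g_t,v_t-v_t^\pi}\le\frac{\norm{M^\pi}_\rho^2}{2\eta}
+\frac{9\eta\tau W^2}{2\gamma}\sum_{t<T}\norm{g_t}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:self}
Let $\norm{v^\star}\le D$, $\theta\ge0$ and $\theta G_1\le1$. For every $v$ and
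$g\in\partial c_t(v)$,
\[
c_t(v)-c_t(v^\star)\le\ang{g,v-v^\star}-\frac\theta4\norm g^2+\theta\bar G^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi\in\Pi(\beta,\gamma)$. Since $T\ge r\tau$, we have $\theta G_1\le G_1D/\bar G\le1$. Apply
Lemma~\ref{lem:self} with $v=v_t$ and $v^\star=v_t^\pi$, sum over $t$, and use
Lemma~\ref{lem:linear}:
\[
\sum_{t<T}\bigl(c_t(v_t)-c_t(v_t^\pi)\bigr)\le\frac{\norm{M^\pi}_\rho^2}{2\eta}
+\Bigl(\frac{9\eta\tau W^2}{2\gamma}-\frac\theta4\Bigr)\sum_{t<T}\norm{g_t}^2+\theta\bar G^2T .
\]
The middle term vanishes by the choice of $\eta$. By Lemma~\ref{lem:rep}, the first term is at
most $9r\tau D^2/\theta=9\bar GD\sqrt{r\tau T}$. The last term equals $\bar GD\sqrt{r\tau T}$.
\end{proof}

It remains to implement the algorithm, which we do in Appendix~\ref{app:time}.

\begin{theorem}[Running Time]\label{thm:time}
Given the matrices appearing in \eqref{eq:ricX}--\eqref{eq:ctrl}, the controls of
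Algorithm~\ref{alg:dwc} can be computed exactly and online with one subgradient query and
$O\bigl(np(d+n+p)(d+\log^2T)\bigr)$ amortized operations per round.
\end{theorem}

\section{Conclusions}

For known, partially observed linear systems, optimal regret and polylogarithmic time can be
achieved together, with no assumption on the comparator's eigenstructure. The two Riccati
equations provide coordinates in which plain gradient descent is minimax optimal. The shift
structure of its updates then makes it fast without compressing the comparator class.

\subsection{Limitations}

DWC needs the plant and the parameters $\gamma,\beta,W,G_0,G_1$. Its time bound is amortized,
assumes exact arithmetic, excludes the one-time solution of the Riccati equations, and is
quadratic in $d$. Our implementation uses storage linear in $T$, and its filter has many more
coefficients than DSC learns. The lower bound concerns the worst plant with given $r$ and
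$\tau$, so particular plants may be easier. We report no experiments.

\appendix

\section{Representation Results}\label{app:rep}

We first establish the energy identities behind the algorithm. We then prove
Lemmas~\ref{lem:rep} and~\ref{lem:tau}.

\subsection{The two factorizations}

We use the standard existence theorem for the Riccati equation
(\cite{kucera}; \cite[Chapter 21]{zdg}). Call a triple $(\bar A,\bar B,\bar C)$
\emph{admissible} if $|\lambda|<1$ for every eigenvalue $\lambda$ of $\bar A$ that has a left
eigenvector annihilating $\bar B$ or a right eigenvector in $\ker\bar C$. This is
stabilizability together with detectability. For an admissible triple, the equation
\[
P=\bar C^\top\bar C+\bar A^\top P\bar A-\bar A^\top P\bar B(I+\bar B^\top P\bar B)^{-1}\bar B^\top P\bar A
\]
has a unique solution $P\succeq0$, and
$\bar A-\bar B(I+\bar B^\top P\bar B)^{-1}\bar B^\top P\bar A$ has spectral radius less than one.

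\begin{lemma}\label{lem:factor}
Under Assumption~\ref{asm:nonempty}, equations \eqref{eq:ricX} and \eqref{eq:ricS} have unique
positive semidefinite solutions, and $A_K$ and $A-LC$ have spectral radius less than $\rho$. For
all $x$ and $u$,
\begin{equation}\label{eq:square}
\norm{Cx}^2+\norm u^2+\norm{Ax+Bu}_X^2=\rho^2\norm x_X^2+\norm{u-Kx}_R^2 .
\end{equation}
Moreover, $e=V*\omega$ for a sequence $V$ that does not depend on the controls, and
\[
\widehat U(z)^*\widehat U(z)=I,\qquad \widehat V(z)\widehat V(z)^*=I\qquad\text{for }|z|=\rho .
\]
\end{lemma}
\begin{proof}
Take $\pi\in\Pi(\beta,\gamma)$. If $Ax=\lambda x$ and $Cx=0$ with $x\ne0$, then $(x,0)$ is an
eigenvector of $\A_\pi$, so $|\lambda|\le1-\gamma<\rho$. The same argument applies to left
eigenvectors that annihilate $B$. Hence $(A/\rho,B/\rho,C)$ and $(A^\top/\rho,C^\top/\rho,I)$
are admissible. Their Riccati equations are \eqref{eq:ricX} and \eqref{eq:ricS}, with
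$P=\rho^2X$ and $P=\rho^2\Sigma$ respectively. This proves the first claim.

Since $B^\top XA=-RK$, the left side of \eqref{eq:square} equals
$x^\top(\rho^2X+K^\top RK)x-2u^\top RKx+u^\top Ru$, which is the right side. The identity
extends to complex vectors. Substituting $u=Kx+R^{-1/2}\nu$ gives
\begin{equation}\label{eq:energy}
\norm{C_Kx+U_0\nu}^2+\norm{A_Kx+B_K\nu}_X^2=\rho^2\norm x_X^2+\norm\nu^2 .
\end{equation}
For $|z|=\rho$ choose $x=(zI-A_K)^{-1}B_K\nu$. Then $A_Kx+B_K\nu=zx$, so the two terms involving
$X$ cancel and $\norm{\widehat U(z)\nu}=\norm\nu$.

The estimation error $\delta_t=x_t-\hat x_t$ obeys
\[
\delta_0=0,\qquad\delta_{t+1}=(A-LC)\delta_t+w_t-L\xi_t,\qquad e_t=S^{-1/2}(C\delta_t+\xi_t).
\]
Thus $e=V*\omega$ with
$\widehat V(z)=S^{-1/2}\bigl(C(zI-A+LC)^{-1}[I,\,-L]+[0,\,I]\bigr)$. The transpose
$\widehat V(z)^\top$ is the function $\widehat U(z)$ of the triple $(A^\top,C^\top,I)$, for which
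$(X,R,K)$ becomes $(\Sigma,S,-L^\top)$. It therefore has orthonormal columns on $|z|=\rho$.
\end{proof}

\begin{lemma}\label{lem:signals}
Let $E=W/\sqrt\gamma$. For every time $t$, filter $M$ and vector $g\in\reals^{p+n}$,
\[
\norm{(M*e)_t}\le E\norm M_\rho,\qquad
\sum_{i\ge0}\rho^{2i}\norm{F_{t-i}(g)}_F^2\le E^2\norm g^2 .
\]
\end{lemma}
\begin{proof}
Setting $\omega_s=0$ for $s>t$ does not change $e_0,\dots,e_t$. So Parseval's identity and
$\norm{\widehat V(z)}=1$ give
$\sum_{s\le t}\rho^{-2s}\norm{e_s}^2\le\sum_{s\le t}\rho^{-2s}\norm{\omega_s}^2$. Multiplying by
$\rho^{2t}$,
\begin{equation}\label{eq:e}
\sum_{i\ge0}\rho^{2i}\norm{e_{t-i}}^2\le\frac{W^2}{1-\rho^2}=E^2 .
\end{equation}
The first claim follows by Cauchy--Schwarz.

For the second claim, set $e_s=0$ for $s>t$, which does not change $F_0,\dots,F_t$. The
transform of $(F_s(g))_s$ is then the outer product of $\widehat U(z)^\top g$ and
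$\widehat e(z)$. On $|z|=\rho$ its Frobenius norm is at most $\norm g\norm{\widehat e(z)}$. Hence
\[
\sum_{s\le t}\rho^{-2s}\norm{F_s(g)}_F^2\le\norm g^2\sum_{s\le t}\rho^{-2s}\norm{e_s}^2 .
\]
Multiply by $\rho^{2t}$ and use \eqref{eq:e}.
\end{proof}

\subsection{LDCs as filters of the innovations}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Run the filter \eqref{eq:obs} alongside $\pi$, and define $\nu_t^\pi$ as the correction for which
\eqref{eq:ctrl} produces $u_t^\pi$. By Lemma~\ref{lem:factor}, this run has the same innovations
as the learner's. Writing $\Delta$ for the difference between the two runs, we get
\[
\Delta\hat x_{t+1}=A_K\Delta\hat x_t+B_K\Delta\nu_t,\qquad
\Delta v_t=C_K\Delta\hat x_t+U_0\Delta\nu_t .
\]
Therefore $v-v^\pi=U*(\nu-\nu^\pi)$.

Along the run of $\pi$ we have $y_t=C\hat x_t+S^{1/2}e_t$ and
$\hat x_{t+1}=A\hat x_t+Bu_t+LS^{1/2}e_t$. Together with the equations of $\pi$, these form a
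time-invariant linear system with input $e$, state $(\hat x,s)$ and state matrix $\A_\pi$. Let
$\Theta$ and $M^\pi$ be its impulse responses for the outputs $v^\pi$ and $\nu^\pi$, so that
\[
v^\pi=\Theta*e,\qquad\nu^\pi=M^\pi*e .
\]
Both responses decay geometrically faster than $\rho^i$. Since $e=V*\omega$ for every $\omega$,
we have $\Phi^\pi=\Theta*V$. On $|z|=\rho$, the identity $\widehat V\widehat V^*=I$ gives
$\norm{\widehat{\Phi^\pi}}_F=\norm{\widehat\Theta}_F$. Hence
\[
\norm\Theta_\rho^2=\norm{\Phi^\pi}_\rho^2\le\sum_{i\ge0}(1-\gamma)^{-i}\,r\beta^2(1-\gamma)^{2i}
=\frac{r\beta^2}\gamma .
\]

It remains to show $\norm{M^\pi}_\rho\le\norm\Theta_\rho$. Drive the system above with $e_0$
equal to a standard basis vector and $e_t=0$ for $t\ge1$. Its outputs $v_t$ and $\nu_t$ are then
the corresponding columns of $\Theta_t$ and $M_t^\pi$. We claim that
\begin{equation}\label{eq:tele}
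\norm{\nu_t}^2\le\norm{v_t}^2+\norm{\hat x_{t+1}}_X^2-\rho^2\norm{\hat x_t}_X^2\qquad(t\ge0).
\end{equation}
For $t\ge1$ this holds with equality by \eqref{eq:square}. For $t=0$ we have $\hat x_0=0$ and
$\hat x_1=Bu_0+h$, where $h=LS^{1/2}e_0$. The function $u\mapsto\norm u^2+\norm{Bu+h}_X^2$ is
nonnegative, has quadratic part $u^\top Ru$, and is minimized at $-R^{-1}B^\top Xh$. So its value
at $u_0$ is at least $\norm{u_0+R^{-1}B^\top Xh}_R^2=\norm{\nu_0}^2$, which proves the claim.

Multiply \eqref{eq:tele} by $\rho^{-2t}$ and sum over $t\le N$. The terms involving $X$ telescope
to $\rho^{-2N}\norm{\hat x_{N+1}}_X^2$. This tends to zero, because $\A_\pi$ has spectral radius
less than $\rho$. Summing over the basis vectors gives $\norm{M^\pi}_\rho\le\norm\Theta_\rho$.
\end{proof}

\subsection{Recovery times}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
(a) Taking $\nu=0$ in \eqref{eq:energy} gives $\norm{A_Kx}_X\le\rho\norm x_X$. Both statements
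follow, since $\rho^{2/\gamma}\le e^{-1}$.

(b) Let $x_i=(A+BK_0)^ix$. By \eqref{eq:square},
$\rho^2\norm{x_i}_X^2\le\norm{Cx_i}^2+\norm{K_0x_i}^2+\norm{x_{i+1}}_X^2$. Multiply by
$\rho^{-2i}$ and sum. The terminal term vanishes because $1-\gamma_0<\rho$, so
\[
\rho^2\norm x_X^2\le\kappa_0^2\norm x^2\sum_{i\ge0}\frac{(1-\gamma_0)^{2i}}{(1-\gamma)^i}
\le\frac{\kappa_0^2}{\gamma_0}\norm x^2 .
\]
Now apply \eqref{eq:energy} $m$ times with $\nu=0$, and use the second hypothesis:
\[
\norm{A_K^mx}_X^2\le\rho^2\norm x_X^2-\sum_{i<m}\norm{C_KA_K^ix}^2
\le\rho^2\norm x_X^2-\frac{\norm x^2}{\kappa_1^2}
\le e^{-\gamma_0/(\kappa_0\kappa_1)^2}\norm x_X^2 .
\]
Iterating $\lceil2\kappa_0^2\kappa_1^2/\gamma_0\rceil$ times gives a factor at most $e^{-2}<1/4$.
\end{proof}

\section{Learning Results}\label{app:learn}

\subsection{Linear losses with memory}

\begin{lemma}\label{lem:memory}
Let $\tau$ be a recovery time, and let $\chi=\sum_{j\ge0}A_K^jB_Kh_j$ be a finite sum with
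$\norm{h_j}\le b$ for all $j$. Then, for every integer $l\ge0$,
\[
\Bigl(\sum_{i=0}^{\tau-1}\norm{C_KA_K^{l\tau+i}\chi}^2\Bigr)^{1/2}\le2^{1-l}\sqrt\tau\,b .
\]
\end{lemma}
\begin{proof}
Write $\chi=\sum_{k\ge0}A_K^{k\tau}\chi_k$ with $\chi_k=\sum_{j<\tau}A_K^jB_Kh_{k\tau+j}$. Each
$\chi_k$ is reached from the zero state by $\tau$ inputs of norm at most $b$. So
\eqref{eq:energy} gives $\norm{\chi_k}_X^2\le\tau b^2$. The reachable subspace contains every
$\chi_k$ and is invariant under $A_K$. Hence
$\norm\chi_X\le\sum_k2^{-k}\sqrt\tau\,b=2\sqrt\tau\,b$. Finally, \eqref{eq:energy} with $\nu=0$
bounds the left side of the claim by $\norm{A_K^{l\tau}\chi}_X\le2^{-l}\norm\chi_X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $\Gamma^2=\sum_{t<T}\norm{g_t}^2$, and set $g_t=0$ for $t\ge T$. Let
$\nabla_t=(\rho^{2i}F_{t-i}(g_t))_{i\ge0}$, so that $M^{t+1}=M^t-\eta\nabla_t$. By the definition
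of $F$ and Lemma~\ref{lem:signals},
\begin{equation}\label{eq:grad}
\ang{\nabla_t,M}_\rho=\ang{g_t,(U*M*e)_t}\ \text{ for every filter }M,\qquad
\norm{\nabla_t}_\rho\le E\norm{g_t}.
\end{equation}
Lemma~\ref{lem:rep} gives $v_t-v_t^\pi=\sum_{j\le t}U_{t-j}\bigl((M^j-M^\pi)*e\bigr)_j$.
Substitute $M^j=M^t+\eta\sum_{s=j}^{t-1}\nabla_s$, and use
$U_{t-j}=C_KA_K^{t-s-1}A_K^{s-j}B_K$ for $j\le s<t$. This yields
\[
v_t-v_t^\pi=\bigl(U*(M^t-M^\pi)*e\bigr)_t+\eta\sum_{s<t}C_KA_K^{t-s-1}\chi_s,\qquad
\chi_s=\sum_{j\le s}A_K^{s-j}B_K(\nabla_s*e)_j .
\]
Consequently,
\begin{equation}\label{eq:split}
\sum_{t<T}\ang{g_t,v_t-v_t^\pi}=\sum_{t<T}\ang{\nabla_t,M^t-M^\pi}_\rho
+\eta\sum_{s<T}\sum_{t>s}\ang{g_t,C_KA_K^{t-s-1}\chi_s}.
\end{equation}

The first sum is the regret of gradient descent. Indeed,
\[
2\eta\ang{\nabla_t,M^t-M^\pi}_\rho
=\norm{M^t-M^\pi}_\rho^2-\norm{M^{t+1}-M^\pi}_\rho^2+\eta^2\norm{\nabla_t}_\rho^2 .
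\]
By $M^0=0$ and \eqref{eq:grad}, that sum is at most
$\norm{M^\pi}_\rho^2/(2\eta)+\eta E^2\Gamma^2/2$.

For the double sum, Lemma~\ref{lem:signals} and \eqref{eq:grad} give
$\norm{(\nabla_s*e)_j}\le E^2\norm{g_s}$ for all $j\le s$. Split the times $t>s$ into consecutive
windows of length $\tau$. Cauchy--Schwarz and Lemma~\ref{lem:memory} on each window give
\[
\sum_{t>s}\ang{g_t,C_KA_K^{t-s-1}\chi_s}\le
\sum_{l\ge0}2^{1-l}\sqrt\tau E^2\norm{g_s}\Bigl(\sum_{i=1}^{\tau}\norm{g_{s+l\tau+i}}^2\Bigr)^{1/2}.
\]
For fixed $l$, each $g_t$ appears in the window of at most $\tau$ values of $s$. A second
application of Cauchy--Schwarz therefore gives
\[
\sum_s\norm{g_s}\Bigl(\sum_{i=1}^\tau\norm{g_{s+l\tau+i}}^2\Bigr)^{1/2}\le\sqrt\tau\,\Gamma^2 .
\]
So the last term of \eqref{eq:split} is at most $4\eta\tau E^2\Gamma^2$. The lemma follows from
$\frac12+4\tau\le\frac92\tau$ and $E^2=W^2/\gamma$.
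\end{proof}

\subsection{Absorbing large gradients}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
For any $h$ and $s\in[0,1]$, the subgradients of $c_t$ at $v^\star+sh$ have norm at most
$\bar G+sG_1\norm h$. Using convexity at $v$, and then integrating along this segment,
\[
c_t(v)+\ang{g,v^\star+h-v}\le c_t(v^\star+h)\le c_t(v^\star)+\bar G\norm h+\tfrac12G_1\norm h^2 .
\]
Take $h=\theta g$. Since $\theta G_1\le1$, we obtain
\[
c_t(v)-c_t(v^\star)\le\ang{g,v-v^\star}-\tfrac\theta2\norm g^2+\theta\bar G\norm g .
\]
Finally, $\bar G\norm g\le\frac14\norm g^2+\bar G^2$.
\end{proof}

\section{Fast Implementation}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
In each round $s$ we store $e_s$, $g_s$ and the linear map $F_s$. To obtain $F_s$, maintain for
each coordinate $k\le p$ the $d\times n$ matrix given by $Z^k_0=0$ and
$Z^k_{s+1}=A_KZ_s^k+(e_s)_kB_K$. The $k$-th column of $F_s(g)$ is
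$\bigl(C_KZ_s^k+(e_s)_kU_0\bigr)^\top g$. Together with \eqref{eq:obs} and \eqref{eq:ctrl}, this
takes $O(npd(d+n+p))$ operations per round.

It remains to compute $\nu_t$. Put $\alpha=1-\gamma$. For a time $a$ and a lag $i\ge0$, define a
vector $Q_i^a\in\reals^n$ and a matrix $P_i^a\in\reals^{n\times(p+n)}$ by
\[
Q_i^a=\sum_{j<a}M^a_{a+i-j}e_j,\qquad P_i^ag=\sum_{j<a}\alpha^{a-j}F_{j-i}(g)\,e_j .
\]
We describe a procedure $\textsc{Run}(a,\ell)$, where $\ell$ is a power of two. It receives
$M_i^a,Q_i^a,P_i^a$ for $0\le i<\ell$ and plays rounds $a,\dots,a+\ell-1$.

If $\ell=1$, it plays round $a$ with $\nu_a=M_0^ae_a+Q_0^a$. This is the correction prescribed by
Algorithm~\ref{alg:dwc}.

If $\ell=2h$, it first calls $\textsc{Run}(a,h)$ on the first halves of its three arrays. With
$b=a+h$, it then computes
\begin{align}
M_i^b&=M_i^a-\eta\alpha^i\sum_{s=a}^{b-1}F_{s-i}(g_s)&&(0\le i<2h),\label{eq:f1}\\
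P_i^b&=\alpha^hP_i^a+\sum_{j=a}^{b-1}\alpha^{b-j}F_{j-i}(\cdot)\,e_j&&(0\le i<h),\label{eq:f2}\\
Q_i^b&=\sum_{j=a}^{b-1}M^b_{b+i-j}e_j+Q^a_{i+h}-\eta\alpha^{i+h}\sum_{s=a}^{b-1}P^a_{b+i-s}\,g_s&&(0\le i<h),\label{eq:f3}
\end{align}
and calls $\textsc{Run}(b,h)$.

Identity \eqref{eq:f1} is the update rule summed over $h$ rounds, and it is valid for all
$i\ge0$. Identity \eqref{eq:f2} follows from the definition of $P$. For \eqref{eq:f3}, split the
sum defining $Q_i^b$ at $j=a$. By \eqref{eq:f1}, the terms with $j<a$ add up to
\[
\sum_{j<a}M^a_{b+i-j}e_j-\eta\sum_{s=a}^{b-1}\sum_{j<a}\alpha^{b+i-j}F_{j-(b+i-s)}(g_s)\,e_j
=Q_{i+h}^a-\eta\alpha^{i+h}\sum_{s=a}^{b-1}P^a_{b+i-s}\,g_s .
\]
The lags $b+i-j$ and $b+i-s$ in \eqref{eq:f3} lie in $\{1,\dots,2h-1\}$, so the required array
entries are available. All other data in \eqref{eq:f1}--\eqref{eq:f3} come from rounds before
$b$. The procedure is therefore online, and it is correct by induction on $\ell$.

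Written in coordinates, the sums in \eqref{eq:f1}--\eqref{eq:f3} form $O(np(n+p))$ scalar
convolutions or correlations of length $O(\ell)$. The fast Fourier transform evaluates them in
$O(np(n+p)\,\ell\log\ell)$ operations. We call $\textsc{Run}(0,2^{\lceil\log_2T\rceil})$ with
zero arrays and stop after $T$ rounds. Each of the $O(\log T)$ levels of the recursion costs
$O(np(n+p)\,T\log T)$ operations in total, which gives the claim.
\end{proof}

\section{Lower Bound}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. In each of $q$ coordinates, two controllers hold the
output at two different levels. A random sign, redrawn every $k$ rounds, decides which level is
cheaper. A penalty on movement prevents the learner from profiting after it sees the sign. One
extra coordinate keeps the comparators away from the origin, where Assumption~\ref{asm:data}
may force the gradients to be small.

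\subsection{The plant and the comparators}

Index the coordinates by $0,\dots,q$. Put
\[
a=4\gamma,\qquad\lambda=\beta/3,\qquad Y=\frac{\lambda W}{2a}=\frac D{24},
\]
so that $a\le1/4$, $ak\le1$ and $\lambda\ge1$. For a parameter $\varepsilon\in[0,a/(8T)]$, let
\[
A=(1-a)I,\qquad B=\lambda^{-1}\diag(\varepsilon,1/k,\dots,1/k),\qquad C=\lambda I .
\]
We prove the regret bound for every such $\varepsilon$.

If $\varepsilon>0$, the plant is controllable. If $\varepsilon=0$, its reachable subspace is
spanned by coordinates $1,\dots,q$. By uniqueness, the solution of \eqref{eq:ricX} is diagonal and
can be computed one coordinate at a time. After rescaling the state by $\lambda$, each reachable
coordinate is the scalar plant $(1-a,1/k,1)$. Lemma~\ref{lem:tau}(b) applies to it with
$K_0=-1/2$, $\gamma_0=1/(2k)$, $\kappa_0^2=5/4$ and $m=\kappa_1=1$. So $5k$ is a recovery time.

For $\iota\in\{0,1\}^q$, with $\iota_0=0$, let $\pi_\iota$ be the LDC
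\[
s^j_{t+1}=\tfrac12(s^j_t+y_t^j),\qquad u_t^j=\tfrac12\,\iota_j\,ak\,s_t^j\qquad(0\le j\le q).
\]
In the variables $(\lambda x^j,s^j)$, its closed-loop matrix is block diagonal with blocks
\[
H_{\iota_j}=\begin{bmatrix}1-a&\iota_ja/2\\1/2&1/2\end{bmatrix}.
\]
Each block $H$ has nonnegative entries and satisfies, entrywise,
\begin{equation}\label{eq:perron}
H\,(1,\tfrac32)^\top\le(1-\gamma)\,(1,\tfrac32)^\top .
\end{equation}
So the two row sums of $H^i$ are at most $(1-\gamma)^i$ and $\frac32(1-\gamma)^i$, and
$\norm{H^i}\le2(1-\gamma)^i$. The disturbance $(w^j,\xi^j)$ enters a block through
$\diag(\lambda,\frac12)$, and the output matrix of the block has norm one. Thus
$\norm{\Phi_0}=1$, and $\norm{\Phi_i}\le2\lambda(1-\gamma)^{i-1}\le\beta(1-\gamma)^i$ for
$i\ge1$. Hence $\pi_\iota\in\Pi(\beta,\gamma)$.

\subsection{The disturbances and the costs}

Divide time into $q$ phases of length $\lfloor T/q\rfloor$. During phase $j\in\{1,\dots,q\}$, let
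$w_t$ equal $W/2$ in coordinates $0$ and $j$ and zero elsewhere. After the last phase let $w_t=0$.

Each phase begins with $\lceil3/\gamma\rceil$ \emph{idle} rounds. These are followed by $N$ blocks
of $k$ \emph{active} rounds, with $N$ as large as possible. All remaining rounds are idle. Then
\begin{equation}\label{eq:N}
Nk\ge T/q-4/\gamma\ge T/(2q).
\end{equation}
Give each block an independent uniform sign, and let $\sigma_t$ be the sign of the block
containing $t$.

We use the following affine functions of $v=(y,u)$, where $j$ is the current phase:
\[
\zeta=y^0/Y,\qquad\psi=u^0/Y,\qquad z=y^j/Y,\qquad\mu=u^j/Y+ak(1-z).
\]
During phase $j$, every trajectory of the plant satisfies
\begin{equation}\label{eq:move}
z_{t+1}-z_t=\mu_t/k .
\end{equation}
With $\Lambda=\frac1{12}Y(G_0+G_1Y/8)$ and $(b)_+=\max\{b,0\}$, define
\[
c_t(v)=\Lambda\Bigl[(|\psi|-1)_++\mathbf 1\{t\text{ is active}\}\,\bigl(\sigma_tz+|\mu|+8\zeta-4\bigr)_+\Bigr].
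\]
This function is convex. Its Lipschitz constant is at most
$(1+1+\sqrt2+8)\Lambda/Y\le G_0+G_1Y/8$. If $\norm v\le Y/8$, then $|\psi|\le1/8$ and
$|z|+|\mu|+8|\zeta|<3$, so $c_t$ vanishes in a neighborhood of $v$. These two facts verify
Assumption~\ref{asm:data}.

\subsection{Bounding the regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar\zeta_t$ be the value of $\zeta_t$ under zero control. In active rounds,
$\bar\zeta_t=1-(1-a)^t\ge7/8$. Put $Z=\sum_{t\text{ active}}(8\bar\zeta_t-4)$.

\emph{The learner.} Fix its random seed, so that expectations are finite averages over the
signs. We have $\zeta_t-\bar\zeta_t=\varepsilon\sum_{s<t}(1-a)^{t-1-s}\psi_s$, and therefore
\[
8\sum_{t<T}|\zeta_t-\bar\zeta_t|\le\frac1T\sum_{t<T}|\psi_t|\le1+\sum_{t<T}(|\psi_t|-1)_+ .
\]
It follows that
\[
\Lambda^{-1}\sum_{t<T}c_t(v_t)\ge Z-1+\sum_{t\text{ active}}(\sigma_tz_t+|\mu_t|).
\]
Consider a block $I$ with first round $b$ and sign $\sigma$. By \eqref{eq:move},
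$|z_t-z_b|\le\frac1k\sum_{s\in I}|\mu_s|$ for all $t\in I$. Hence
$\sum_{t\in I}(\sigma z_t+|\mu_t|)\ge k\sigma z_b$. The value $z_b$ is determined before $\sigma$
is revealed, so the right side has mean zero. The learner's expected cost is thus at least
$\Lambda(Z-1)$.

\emph{The comparators.} Under $\pi_\iota$, the pair $(y^j,s^j)$ is zero at the start of phase $j$.
During the phase it evolves by the nonnegative matrix $H_{\iota_j}$ with constant input $(aY,0)$.
It therefore increases toward the fixed point $(1+\iota_j)Y(1,1)$. By \eqref{eq:perron}, after $i$
rounds of the phase,
\[
(1+\iota_j)\bigl(1-(1-\gamma)^i\bigr)\le z\le1+\iota_j .
\]
Write $z_t^{(0)}$ and $z_t^{(1)}$ for the trajectories with $\iota_j=0$ and $\iota_j=1$. In active
rounds $(1-\gamma)^i\le e^{-3}<1/8$, so $z_t^{(1)}-z_t^{(0)}\ge3/4$. Monotonicity and
\eqref{eq:move} give $\sum|\mu_t|\le2k$ over the phase. Also $\psi_t=0$ and
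$\zeta_t=\bar\zeta_t$, so $\sigma_tz_t+8\zeta_t-4\ge1$ in active rounds, and the second positive
part in $c_t$ can be dropped. The total cost of $\pi_\iota$ is therefore at most
\[
\Lambda\Bigl(Z+2qk+\sum_{j=1}^qJ_j^{(\iota_j)}\Bigr),\qquad
J_j^{(i)}=\sum_{t\text{ active in phase }j}\sigma_tz_t^{(i)} .
\]

Both $J_j^{(0)}$ and $J_j^{(1)}$ have mean zero. Their difference is a sum of $N$ independent
signs with deterministic coefficients at least $3k/4$. Khinchin's inequality~\cite{szarek} states
that $\mathbb E|\sum_ib_i\sigma_i|\ge(\frac12\sum_ib_i^2)^{1/2}$ for independent uniform signs.
With \eqref{eq:N}, it gives
\[
\mathbb E\min\{J_j^{(0)},J_j^{(1)}\}=-\tfrac12\,\mathbb E\bigl|J_j^{(1)}-J_j^{(0)}\bigr|
\le-\frac{3k\sqrt N}{8\sqrt2}\le-\frac3{16}\sqrt{\frac{kT}q}.
\]

\emph{Conclusion.} The bits $\iota_j$ can be chosen separately. Since $T\ge2400qk$, we have
$\sqrt{qkT}\ge48qk$, and so
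\[
\mathbb E\,\Reg_T(\Pi(\beta,\gamma))\ge\Lambda\Bigl(\frac3{16}\sqrt{qkT}-2qk-1\Bigr)
\ge\frac\Lambda8\sqrt{qkT}.
\]
This holds for every seed. Averaging over the seed, some fixed choice of signs gives at least
this expected regret. Finally, $Y=D/24$ gives $\Lambda\ge\bar GD/(12\cdot24\cdot192)$.
\end{proof}

\subsection{The exponent $5/2$ in the setting of DSC}

Take $q=1$, $k=\lfloor1/(4\gamma)\rfloor$, $\beta=3$, $\varepsilon>0$, $G_0=0$ and
$G_1=G/\sqrt2$. The plant is then stable and controllable, with $C=I$ and $\norm B\le1$, and the
costs obey the gradient bound of~\cite{dsc}. They can be made smooth by convolution with a narrow
bump function, which preserves that bound and changes the regret arbitrarily little. The lower
bound becomes $\Omega(GW^2\sqrt T/\gamma^{5/2})$.

The controllers $\pi_\iota$ satisfy conditions 1--3 of \cite[Definition 3.4]{dsc} with
$\kappa=2$. In particular they lie in $\mathcal S$, so Corollary~\ref{cor:dsc} is tight in
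$\gamma$ and $T$. Each block $H$ also has two positive real eigenvalues at distance at least
$1/4$. The closed loop is therefore diagonalizable over the reals, with condition number bounded
by an absolute constant.

We verify this last property in place of condition 4 of that definition, which imposes it on a
lifted matrix whose state stacks $m+1$ consecutive plant states. The $m$-th power of such a
matrix copies the first block into the last, so it has norm at least one. Read literally,
condition 4 thus cannot hold once $\kappa^2(1-\gamma)^m<1$. None of our upper bounds uses it.

\end{document}
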